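# Optimal Per-User Amplification in the Shuffle Model Without a Clustering Budget

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Personalized services need a separate histogram for each user, such as the distribution of topics in that user's browsing history. Shuffling amplifies local privacy by hiding who sent which report (Erlingsson et al., 2019; Cheu et al., 2019), but a per-user estimate needs some of exactly that information. The shuffler must therefore hand each user a report similar to their own, and the choice of that report can leak.

The paper *Per-User Histograms in the Shuffle Model*, which we cite as PUH, introduced this problem. In its protocol every user sends two noisy copies of their histogram. The first, with budget $\epsilon_1$, is used to cluster the users. The second, with budget $\epsilon_2$, is shuffled within the clusters. For $\epsilon_2\le1$, its main theorem (Theorem 2 there) gives a user the privacy parameter

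$$O\Big(\epsilon_1+\epsilon_2\Big(1+\frac{\operatorname{diam}_1(Q)}{c}\Big)\sqrt{\frac{\log(1/\delta)}{|Q|}}\Big).\tag{1}$$

Here $Q$ is a subset of the user's cluster, $\operatorname{diam}_1$ is the $\ell_1$ diameter, and $c$ is the size of a protected change. The term $\epsilon_1$ does not decrease with the size of the crowd. For $d$ bins, $n$ users and clusters at distance $s$ from each other, PUH sets $\epsilon_1=4cd\log(n/\delta)/s$. Sharper theorems for uniform shuffling (Feldman et al., 2023; Wang et al., 2023; Takagi & Liew, 2026) can improve only the other term.

This leads to our question: *"How much privacy must be spent on giving each user a nearby report?"* We answer it with a protocol that uses one report per user.

- **No clustering budget.** For separated clusters, the term $\epsilon_1$ disappears. For arbitrary data it is replaced by $O(c\log(n/k)/D)$, where $D$ is the error of a user with $k$ close neighbors. The factor $d$ is gone (Theorems 1 and 2).
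- **Euclidean crowds.** Neighbors need only be close in $\ell_2$, which permits $\ell_1$ distances up to $\sqrt d$ times larger. This also improves the second term of (1) for within-cluster shuffling (Theorem 1).
- **Optimality.** In the range specified in Theorem 4, the best privacy parameter over all ways of permuting the Laplace reports is
$$\Theta\Big(\epsilon\sqrt{\frac{\log(1/\delta)}{k}}+\frac cD\log\frac nk\Big),$$
and our protocol attains it. On densely populated datasets its error is also optimal user by user, up to constants and an explicit additive term (Theorem 3).

## 2 Preliminary

**Notations.** User $\mathcal U_i$, $i\in[n]$, holds a normalized histogram $H_i$, which we treat as an arbitrary point of the probability simplex in $\mathbb R^d$. The dataset is $\mathcal H=\langle H_1,\dots,H_n\rangle$. Logarithms are natural unless marked. We assume $n\ge2$, $0<\epsilon\le\log n$, $c\in(0,1]$ and $\delta\in(0,1)$, and we set

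$$b=\frac c\epsilon,\qquad L=\log\frac{20n^2}{\delta},\qquad \theta=e^{-L},\qquad R=10b(d+L).$$

In the usual regime $\delta\le1/n$ we have $L=\Theta(\log(1/\delta))$.

The *report* of $\mathcal U_i$ is $Y_i=H_i+\xi_i$, where all coordinates of the $\xi_i$ are independent $\mathrm{Lap}(b)$ variables. Moving $H_i$ by at most $c$ in $\ell_1$ changes the density of $Y_i$ by a factor of at most $e^\epsilon$. (PUH uses scale $2c/\epsilon$, which amounts to halving $\epsilon$.) The reports are almost surely distinct, and $\mathcal Y$ denotes their unordered set.

The following is the per-user guarantee studied in PUH.

**Definition 1** (Per-User Histogram Differential Privacy)**.** *A mechanism $\mathcal A$ is $(\epsilon',\delta,c)$-hDP for $\mathcal U_i$ at $\mathcal H$ if the following holds. For every $\mathcal H'$ obtained by replacing $H_i$ with some $H_i'$ such that $\|H_i-H_i'\|_1\le c$, and for every event $E$,*
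$$\Pr[\mathcal A(\mathcal H')\in E]\le e^{\epsilon'}\Pr[\mathcal A(\mathcal H)\in E]+\delta,$$
*and likewise with $\mathcal H$ and $\mathcal H'$ exchanged.*

**Definition 2** (Amplification Term)**.** *For a user $\mathcal U_i$, a nonempty set $Q\subseteq[n]\setminus\{i\}$ and $\tau\ge0$, let*
$$r=\epsilon+\max_{j\in Q}\frac{\|H_j-H_i\|_1}{b},\qquad \rho=\epsilon+\max_{j\in Q}\frac{\|H_j-H_i\|_2}{b},$$
$$\log V=\min\{r,\,2\rho^2\}+\tau\rho,\qquad \log M=\min\{r,\ \rho^2+3\rho\sqrt L\}+\tau\rho+20\tau\sqrt L,\tag{2}$$
$$A_\tau(Q)=\min\{1,\epsilon\}\Big(\sqrt{\frac{VL}{|Q|}}+\frac{ML}{|Q|}\Big).$$

**Definition 3** (Crowded and Linked Users)**.** *A user is $k$-crowded if at least $k$ other users hold histograms within $\ell_2$ distance $b$ of theirs. Users $\mathcal U_i$ and $\mathcal U_j$ are $k$-linked if every point of the segment $[H_i,H_j]$ is within $\ell_2$ distance $b$ of the histograms of at least $k$ users other than these two.*

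## 3 Proposed Scheme

**Problem Setting.** As in PUH, a trusted shuffler may inspect the noisy reports. It sends an untrusted server a reordering $\langle\hat H_1,\dots,\hat H_n\rangle$ of them. The *error* of $\mathcal U_i$ is $\mathbb E\|\hat H_i-H_i\|_1$.

Our protocol has one further parameter $\gamma>0$. Put $\beta=\gamma/(3c)$ and define
$$\ell(y,z)=\max\{\|y-z\|_1-R,\,0\},\qquad K\big((z,u),y\big)=\frac\beta2\exp\big(-\beta\ell(y,z)-\beta|u-\ell(y,z)|\big).$$

**Algorithm 1**

> **Input:** parameters $\epsilon,\delta,\gamma$; histogram $H_i$ of each user $\mathcal U_i$
>
> **Output:** a reordering $\langle\hat H_1,\dots,\hat H_n\rangle$ of the reports
>
> *Users*
>
> 1. Each $\mathcal U_i$ sends the single report $Y_i$.
>
> *Shuffler*
>
> 2. Independently for each $i$, draw a *landmark* $z_i\in\mathcal Y$ with probability proportional to $e^{-\beta\ell(Y_i,z_i)}$.
> 3. Set $u_i=\ell(Y_i,z_i)+\zeta_i$ with independent $\zeta_i\sim\mathrm{Lap}(1/\beta)$. The *tag* of $\mathcal U_i$ is $T_i=(z_i,u_i)$.
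> 4. Draw a permutation $\pi$ of $[n]$ with probability proportional to $\prod_iK(T_i,Y_{\pi(i)})$.
> 5. Release $\hat H_i=Y_{\pi(i)}$ for $i\in[n]$.

### 3.1 Protocol Description

**Key Idea.** A second noisy copy locates a user in all of $\mathbb R^d$, whereas it is enough to locate the user among the $n$ reports. A tag does this at a cost that depends on the number of competing reports and not on $d$. The difficulty is that the tag is computed from the very report we want to hide. We show that conditioning on the tags tilts the reports' distributions only slightly, and that amplification survives such tilts.

**Protocol Details.** Given the reports, the tag of a user with report $y$ has density
$$\kappa(a\mid y)=\frac{K(a,y)}{\sum_{z\in\mathcal Y}e^{-\beta\ell(y,z)}},\qquad a\in\mathcal Y\times\mathbb R.$$
For fixed $\mathcal Y$ and $a$, the function $\log K(a,\cdot)$ is $2\beta$-Lipschitz and $\log\kappa(a\mid\cdot)$ is $3\beta$-Lipschitz. Lipschitz constants always refer to $\ell_1$. Step 4 samples from the posterior distribution of the assignment of reports to tags under a uniform prior. The output is thus a post-processing of $(\mathcal Y,T_1,\dots,T_n)$.

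**Illustrative Example.** Let $\epsilon\le1$, and suppose the users are evenly spaced along a segment, so that there are no clusters to find. Suppose each is $k$-crowded, with $k$ large enough for (3) below. Take $\gamma=\epsilon/(12(d+L))$. Every user then has privacy parameter $O(\epsilon/(d+L)+\epsilon\sqrt{L/k})$ and error $O(R)$. For $d\ge L$, this error is within a constant factor of the error $db$ of the unshuffled report.

**Design Choices.** Truncating distances at $R$ makes all reports of a crowd equally attractive as landmarks to its members. The noisy distance $u_i$ prevents many remote users from displacing a crowd merely by choosing its reports as landmarks.

### 3.2 Privacy and Utility Analysis

We allow the server to see every user's tag, just as PUH allows it to see the groups.

**Theorem 1** (Per-User Privacy Amplification)**.** *Fix any dataset $\mathcal H$ and user $\mathcal U_i$. The following releases are $(\min\{\epsilon,\epsilon'\},\delta,c)$-hDP for $\mathcal U_i$ at $\mathcal H$.*

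*(a) Algorithm 1, whenever $\tau:=(\gamma/\epsilon)\sqrt{d+L}\le1/12$, with*
$$\epsilon'=\gamma+54\min_QA_\tau(Q).$$

*(b) Algorithm 1 for any $\gamma>0$, whenever no $j$ satisfies $R/10<\|H_j-H_i\|_1<2R+6cL/\gamma$, with*
$$\epsilon'=54\min_QA_0(Q).$$

*(c) A uniform shuffle of the reports within the groups of any fixed partition, with $\epsilon'=54A_0(Q)$ for any $Q$ contained in the group of $\mathcal U_i$.*

For $\epsilon\le1$ and a $k$-crowded user, some $Q$ of size $k$ has $\rho\le2$. For $\tau\le1/12$ this gives $V\le e^9$ and $M\le e^{5+8\sqrt L}$. Hence, for an absolute constant $C$,
$$\min_QA_\tau(Q)=O\big(\epsilon\sqrt{L/k}\big)\qquad\text{whenever }k\ge e^{C\sqrt L}.\tag{3}$$
For $\delta=1/\mathrm{poly}(n)$, the required crowd size is $n^{o(1)}$.

With $\gamma=\epsilon$, part (b) needs only a separation of $3R$, and the entire budget is amplified.

Part (c), applied with budget $\epsilon_2$, covers the second release analyzed in PUH for each realization of its groups. That analysis invokes Feldman et al. (2021) with a local parameter of order $r$, and so requires a crowd exponentially large in $r$. Since $V,M\le e^r$ when $\tau=0$, we have $A_0(Q)\le2\min\{1,\epsilon\}\sqrt{e^rL/|Q|}$ for $|Q|\ge e^rL$. For $r=O(1)$ this removes the factor $1+\operatorname{diam}_1(Q)/c$ from (1). Moreover, (3) holds even when $r$ is of order $\sqrt d$.

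Utility depends on how quickly the population grows around a user. Define
$$S_i(\lambda)=\sum_{j=1}^ne^{-\lambda\|H_i-H_j\|_1},\qquad G_i=\log\frac{S_i(\beta/4)}{S_i(4\beta)}.$$
We always have $G_i\le\log n$, and in the example above $G_i=O(1)$.

**Theorem 2** (Per-User Utility)**.** *For every dataset, every $\gamma>0$ and every user, Algorithm 1 satisfies*
$$\mathbb E\|\hat H_i-H_i\|_1\le26R+\frac c\gamma(30G_i+6).$$
*In particular, a $k$-crowded user has error at most $30R+\frac c\gamma\big(30\log\frac nk+6\big)$.*

We compare Algorithm 1 with a broad class of competitors. A *reordering protocol* outputs $\hat H_i=Y_{\pi(i)}$, where the permutation $\pi$ is any randomized function of the reports and the true histograms. This includes grouping by a second noisy copy. A protocol is *anonymous* if renaming the users renames the outputs in distribution. A mechanism is *$(\alpha,k)$-protective* if it is $(\alpha,\delta,c)$-hDP for every $k$-crowded user at every dataset.

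**Theorem 3** (Per-User Optimality)**.** *Let $\gamma\le1$ and $\delta\le\gamma/(24n)$. Suppose $\mathcal U_i$ is $k$-linked to every other user in $\mathcal H$. Let $e_i^*$ be its error at $\mathcal H$ under any anonymous $(\gamma/24,k)$-protective reordering protocol. Then its error under Algorithm 1 is at most*
$$40e_i^*+42R+66c/\gamma .$$
*If $d\ge L$, this is $O(e_i^*+c/\gamma)$.*

Finally, let $\epsilon^*$ be the infimum of the values $\alpha$ for which some $(\alpha,k)$-protective reordering protocol gives error at most $D$ to every $k$-crowded user at every dataset.

**Theorem 4** (Optimal Trade-off)**.** *There is an absolute constant $C_0$ with the following property. Suppose $d\ge2$, $\epsilon\le1$, $\delta\le(\epsilon/n)^2$, and*
$$k\ge e^{C_0\sqrt L},\qquad C_0\,b\,(d+L+\log^2n)\le D\le\tfrac18,\qquad n\ge k(D/b)^2 .$$
*Then*
$$\epsilon^*=\Theta\Big(\epsilon\sqrt{\frac{\log(1/\delta)}{k}}+\frac cD\log\frac nk\Big),\tag{4}$$
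*and Algorithm 1 attains this rate with $\gamma=100\,c\log(n/k)/D$.*

*Moreover, every $(\alpha,k)$-protective mechanism with the same error guarantee, even one run by a trusted curator with unrestricted outputs, satisfies*
$$\alpha+\delta=\Omega\Big(\frac cD\min\Big\{d,\log\frac nk\Big\}\Big).\tag{5}$$

For $d\ge L$, every reordering protocol has error $\Omega(db)$ (Appendix D). So when $d\ge L+\log^2n$, the lower limit on $D$ in Theorem 4 is the smallest attainable error, up to a constant factor.

## 4 Discussion and Future Work

**One copy suffices.** Theorem 1 of PUH states that some grouping rule based on a single report yields no amplification, and this motivates its second copy. Our results are consistent with that statement and show that a suitable single-report rule does amplify. Algorithm 1 is not a shuffle within a partition, and we do not claim that $\epsilon_1$ can be dropped from the guarantee of the PUH protocol itself.

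**What remains open.** We prove (4) only in the stated range. We have not optimized the constants, and we do not show that the dependence on $\rho$, the threshold $e^{C\sqrt L}$ or the restriction $\tau\le1/12$ is best possible. The first term of (4) is a lower bound for permuted Laplace reports, not for every randomizer. As in PUH, each user's guarantee depends on the other users' data.

**Implementation of the shuffler.** Steps 2 and 3 take $O(n^2d)$ arithmetic operations. Step 4 samples a weighted perfect matching, which can be done approximately in polynomial time (Jerrum et al., 2004). The server can run this step from the tags and the uniformly shuffled reports. Any approximation error then affects only utility.

## References

Anonymous (PUH). Per-user histograms in the shuffle model. Manuscript.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

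T. Berrett, Y. Wang, R. Barber, and R. Samworth. The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B*, 2020.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

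V. Feldman, A. McMillan, and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. In *SODA*, 2023.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

J. Imola, A. Roy Chowdhury, and K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665, 2024.

M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

C. Meehan, A. Roy Chowdhury, K. Chaudhuri, and S. Jha. Privacy implications of shuffling. In *ICLR*, 2022.

A. Setlur, V. Feldman, and K. Talwar. Private and personalized frequency estimation in a federated setting. In *NeurIPS*, 2024.

A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

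S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

S. Wang et al. Privacy amplification via shuffling: Unified, simplified, and tightened. arXiv:2304.05007, 2023.

S. Wang et al. Beyond statistical estimation: Differentially private individual computation via shuffling. arXiv:2406.18145, 2024.

## A Related Work

PUH is the closest work, and the problem and trust model come from it. Uniform shuffling has been analyzed through the privacy blanket (Balle et al., 2019) and through clones (Feldman et al., 2021; 2023). Wang et al. (2023) and Imola et al. (2024) treat metric privacy. Takagi & Liew (2026) and Shvets (2026) obtain mechanism-specific asymptotics. Han & Niles-Weed (2024, Theorem 1.6) give a dimension-free total variation bound, in terms of $\chi^2$ quantities, between permutation mixtures that differ in one component. That is the closest precedent we know for Lemma 5 and for the Euclidean dependence in Theorem 1. In all these results the permutation is independent of the reports.

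Meehan et al. (2022) shuffle according to public side information. Wang et al. (2024) return personalized outputs to users who stay anonymous. Setlur et al. (2024) estimate personalized histograms under joint differential privacy. In our setting, by contrast, the server learns an estimate attached to each identity.

Several of our tools are standard. Step 2 is an exponential mechanism (McSherry & Talwar, 2007), whose accuracy on metric spaces is studied by Boedihardjo et al. (2024). Likelihood-weighted permutations like those of Step 4 appear in the conditional permutation test of Berrett et al. (2020). Lemma 5 uses antisymmetric functions in the manner of Stein's method of exchangeable pairs (Chatterjee, 2007). Lemma 6(iii) is an instance of the passage from pure to concentrated differential privacy (Bun & Steinke, 2016). The proof of (5) is an Assouad-type argument.

## B Proof of Theorem 1

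We first show that a symmetric function of many similar variables is almost uncorrelated with any one of them.

**Lemma 5.** *Let $X_0\sim p$ and $X_j\sim q_j$, $j\in[k]$, be independent with positive densities. Let $V,M\ge1$ satisfy, for every $j$,*
$$\int\frac{p^2}{q_j}\le V,\qquad \Pr_{p}\Big[\frac{p}{q_j}>M\Big]\le\theta .$$
*Let $F(X_0,\dots,X_k)\in[0,1]$ be symmetric, and let $|s|\le1$ with $\mathbb Es(X_0)=0$. Then*
$$|\mathbb E[s(X_0)F]|\le\eta\,\mathbb EF+6\theta,\qquad\text{where }\eta=3\sqrt{VL/k}+3ML/k .$$

*Proof.* The claim is trivial for $\eta>1$, so assume $\eta\le1$. Let $I_j$ be the indicator of $\{p/q_j\le M\}$, and put
$$\phi_j=\big(s(X_0)-s(X_j)\big)\,I_j(X_0)\,I_j(X_j)\,\frac{p(X_j)}{q_j(X_j)} .$$
Multiplied by the density $p(x_0)q_j(x_j)$, this becomes $(s(x_0)-s(x_j))I_j(x_0)I_j(x_j)p(x_0)p(x_j)$, which is antisymmetric in $(x_0,x_j)$. Since $F$ is symmetric, $\mathbb E[\phi_jF]=0$.

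Let $m_j(x)=\mathbb E[\phi_j\mid X_0=x]$. Because $s$ has mean zero under $p$,
$$s(x)-m_j(x)=\int\big(s(x)-s(y)\big)\big(1-I_j(x)I_j(y)\big)p(y)\,dy .$$
Hence $\mathbb E|s(X_0)-m_j(X_0)|\le4\theta$.

Put $Z=\frac1k\sum_j(m_j(X_0)-\phi_j)$. Given $X_0$, the summands are independent and centered, are bounded by $4M$ in absolute value, and have variance at most $4V$. Bernstein's inequality gives
$$\Pr\big[|Z|>\sqrt{8Vu/k}+8Mu/(3k)\big]\le2e^{-u}.$$
Taking $u=tL$ shows that $\Pr[|Z|>t\eta]\le2e^{-tL}$ for $t\ge1$. Therefore $\mathbb E(|Z|-\eta)_+\le2\eta\theta/L\le2\theta$.

Finally, write
$$s(X_0)=\frac1k\sum_j\phi_j+\frac1k\sum_j\big(s(X_0)-m_j(X_0)\big)+Z .$$
Multiply by $F$ and take expectations. In absolute value, the three terms contribute at most $0$, $4\theta$ and $\eta\,\mathbb EF+2\theta$. □

**Lemma 6.** *Let $\xi$ have $d$ independent $\mathrm{Lap}(b)$ coordinates.*

*(i) $\Pr[\|\xi\|_1>0.4R]\le\theta^2$, and $\mathbb E\max_{j\in[n]}\|\xi_j\|_1\le R/5$.*

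*(ii) If $g$ is $\lambda$-Lipschitz and $\lambda b\le1/2$, then $\mathbb Ee^{g(\xi)-\mathbb Eg(\xi)}\le e^{3d\lambda^2b^2}$.*

*(iii) Let $p,q$ be the densities of $x+\xi$ and $x'+\xi$, where $\|x-x'\|_1\le rb$ and $\|x-x'\|_2\le\rho b$. Then $w=p/q$ satisfies $w\le e^r$, and $\mathbb E_pw^u\le e^{u(u+1)\rho^2/2}$ for $u\ge0$.*

*Proof.* (i) We have $\mathbb Ee^{\|\xi\|_1/(2b)}=2^d$. Markov's inequality gives the first claim. Jensen's inequality bounds the expected maximum by $2b\log(n2^d)\le R/5$.

(ii) Reveal the coordinates one at a time. Given the past, each martingale increment has the form $h(X)-\mathbb Eh(X)$, with $X\sim\mathrm{Lap}(b)$ and $h$ being $\lambda$-Lipschitz. For an independent copy $X'$,
$$\mathbb Ee^{h(X)-\mathbb Eh(X)}\le\mathbb E\cosh\big(h(X)-h(X')\big)\le\mathbb E\cosh\big(\lambda(X-X')\big)=(1-\lambda^2b^2)^{-2}\le e^{3\lambda^2b^2}.$$

(iii) Under $p$, $\log w$ is a sum of $d$ independent terms. With $t_a=|x_a-x'_a|/b$, the $a$-th term lies in $[-t_a,t_a]$ and has mean $e^{-t_a}+t_a-1\le t_a^2/2$. The range gives $w\le e^r$, and Hoeffding's lemma gives the moment bound. □

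Next we verify the hypotheses of Lemma 5 for tilted Laplace densities.

**Lemma 7.** *Let $p,q,r,\rho$ be as in Lemma 6(iii). Let $g_0,g_1$ be $\lambda$-Lipschitz, with $\tau=\lambda b\sqrt{d+L}\le1/12$. Define densities $\tilde p\propto pe^{g_0}$ and $\tilde q\propto qe^{g_1}$, and define $V,M$ by (2). Then*
$$\int\tilde p^2/\tilde q\le eV,\qquad\Pr_{\tilde p}[\tilde p/\tilde q>eM]\le\theta .$$

*Proof.* Adding constants, assume $\mathbb E_pg_0=\mathbb E_pg_1=0$. Jensen's inequality gives $\tilde p\le pe^{g_0}$. Also $\mathbb E_qg_1\le\lambda\|x-x'\|_1\le\lambda b\sqrt d\,\rho\le\tau\rho$, so Lemma 6(ii) gives $\mathbb E_qe^{g_1}\le e^{\tau\rho+3\tau^2}$. Thus
$$\tilde p/\tilde q\le w\,e^{g_0-g_1+\tau\rho+3\tau^2}.\tag{6}$$
By Cauchy–Schwarz and Lemma 6,
$$\int\frac{\tilde p^2}{\tilde q}\le e^{\tau\rho+3\tau^2}\big(\mathbb E_pw^2\big)^{1/2}\big(\mathbb E_pe^{4g_0-2g_1}\big)^{1/2}\le e^{\min\{r,\,3\rho^2/2\}+\tau\rho+57\tau^2}\le eV .$$

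For the tail, Lemma 6(iii) and a Chernoff bound give
$$\Pr_p\big[\log w>\min\{r,\rho^2+3\rho\sqrt L\}\big]\le\theta^4 .$$
If $\tau>0$, apply Lemma 6(ii) to $\mu(g_0-g_1)$ with $\mu=\sqrt L/(4\tau)$. This is allowed because $2\mu\lambda b\le1/2$, and it yields
$$\Pr_p\big[g_0-g_1>20\tau\sqrt L\big]\le e^{-5L+3L/4}\le\theta^4 .$$
If $\tau=0$, this second event is empty. Outside the two events, (6) is at most $eM$. By Cauchy–Schwarz, their union has $\tilde p$-probability at most
$$(\mathbb E_pe^{2g_0})^{1/2}(2\theta^4)^{1/2}\le\sqrt2\,e^{6\tau^2}\theta^2\le\theta.\qquad\square$$

**Lemma 8** (Shuffling with Public Tags)**.** *Let $\gamma\ge0$ and $\tau=(\gamma/\epsilon)\sqrt{d+L}\le1/12$. Let $\nu(\cdot\mid y)$ be a fixed family of positive probability densities such that $\log\nu(a\mid\cdot)$ is $(\gamma/c)$-Lipschitz for every $a$. Draw $a_j\sim\nu(\cdot\mid Y_j)$ independently for $j\in Q\cup\{i\}$.*

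*Let $F\in[0,1]$ be a function of these tags and reports that, for fixed tags, is symmetric in the reports. Let $f_0,f_1$ be its expectations under $\mathcal H,\mathcal H'$ as in Definition 1. Then, with $\epsilon''=\min\{\epsilon,\gamma+54A_\tau(Q)\}$,*
$$f_1\le e^{\epsilon''}(f_0+12\epsilon\theta)\qquad\text{and}\qquad f_0\le e^{\epsilon''}(f_1+12\epsilon\theta).$$

*Proof.* Let $v=H_i'-H_i$ and $x_t=H_i+tv$ for $t\in[0,1]$. Let $f_t=\mathbb E_tF$ be the expectation when $\mathcal U_i$ holds $x_t$. Differentiating the Laplace density under the integral gives
$$\dot f_t=\mathbb E_t[s_t(Y_i)F],\qquad s_t(y)=\langle v,\operatorname{sign}(y-x_t)\rangle/b .$$
Since $|s_t|\le\epsilon$, we have $|\dot f_t|\le\epsilon f_t$.

Now condition on all the tags. The reports remain independent, and the density of $Y_j$ is tilted by $\nu(a_j\mid\cdot)$. The conditional mean of $s_t(Y_i)$ is
$$\bar s=\frac{\partial}{\partial t}\log\mathbb E_\xi\,\nu(a_i\mid x_t+\xi).$$
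The Lipschitz assumption and $\|v\|_1\le c$ give $|\bar s|\le\gamma$.

Put $z=(1-t)\epsilon$. For $j\in Q$, the $\ell_1$ and $\ell_2$ distances from $x_t$ to $H_j$ are at most $(r-z)b$ and $(\rho-z)b$. Since $(\rho-z)^2\le\rho^2-z^2$, using these radii in (2) multiplies each of $V$ and $M$ by at most $e^{-\min\{z,z^2\}}$.

Apply Lemma 7 with $\lambda=\gamma/c$, and then Lemma 5 with $s=(s_t-\bar s)/(2\epsilon)$. Averaging over the tags gives
$$|\dot f_t|\le(\gamma+2\epsilon\eta_t)f_t+12\epsilon\theta,\qquad\eta_t=9e^{-\min\{z,z^2\}/2}\Big(\sqrt{\frac{VL}{|Q|}}+\frac{ML}{|Q|}\Big).$$
We have $\int_0^\epsilon e^{-\min\{z,z^2\}/2}dz\le3\min\{1,\epsilon\}$, and hence $\int_0^12\epsilon\eta_t\,dt\le54A_\tau(Q)$. Both claims follow from Grönwall's inequality with coefficient $\min\{\epsilon,\gamma+2\epsilon\eta_t\}$, applied in each direction. □

*Proof of Theorem 1.* For (c), condition on the reports outside $Q\cup\{i\}$. The conditional probability of any event, given the reports, is symmetric in the remaining ones. Apply Lemma 8 with constant tags and $\gamma=0$. The additive term is at most $12\epsilon e^\epsilon\theta\le12n^2\theta\le\delta$.

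For (a) and (b), it suffices to analyze the view $(\mathcal Y,T_1,\dots,T_n)$. Fix $Q$. If $\min\{r,\rho^2\}>L$, then $M>n$ and the amplification term is at least $\epsilon$. The claim then follows from the privacy of $Y_i$ alone. Otherwise $r\le d+L$, because $r\le\sqrt d\,\rho$. So $H_i'$ and all $H_j$, $j\in Q$, lie within $\ell_1$ distance $R/10$ of $H_i$.

Let $\mathcal E$ be the event that $\|\xi_j\|_1\le0.4R$ for all $j\in[n]$. It fails with probability at most $n\theta^2$. In each case we construct an ideal view to which Lemma 8 applies. The ideal process is not conditioned on $\mathcal E$.

*Case (a).* Let $N=Q\cup\{i\}$, and condition on the reports outside $N$. On $(\{*\}\cup\{Y_l:l\notin N\})\times\mathbb R$, define
$$\nu((Y_l,u)\mid y)=\frac{K((Y_l,u),y)}{\Lambda(y)},\qquad\nu((*,u)\mid y)=\frac{|N|\,\frac\beta2e^{-\beta|u|}}{\Lambda(y)},$$
where $\Lambda(y)=|N|+\sum_{l\notin N}e^{-\beta\ell(y,Y_l)}$. This kernel does not depend on the reports in $N$. Its logarithm is Lipschitz in $y$ with constant $3\beta=\gamma/c$.

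In the ideal process, users in $N$ draw their tags from $\nu$. Each $*$ is then replaced by an independent uniform element of $\{Y_j:j\in N\}$. Users outside $N$ draw tags as in Algorithm 1. Given the $\nu$-tags, the ideal view depends on the reports in $N$ only through their set, so Lemma 8 applies.

On $\mathcal E$, all reports in $N$ lie within $R/2$ of $H_i$, so $\ell$ vanishes between any two of them. The real and ideal views then have the same conditional law given the reports. Their total variation distance is thus at most $n\theta^2\le\theta$, under either dataset.

*Case (b).* Let $N\supseteq Q\cup\{i\}$ consist of all $j$ with $\|H_j-H_i\|_1\le R/10$. In the ideal process, each user in $N$ receives an independent uniform landmark from $\{Y_j:j\in N\}$ and an independent $u\sim\mathrm{Lap}(1/\beta)$. The other tags are drawn as in Algorithm 1. Condition on the reports outside $Q\cup\{i\}$. The law of the ideal view is symmetric in the remaining reports, so Lemma 8 applies with constant tags and $\gamma=0$.

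On $\mathcal E$, a user in $N$ gives weight $1$ to each landmark from $N$. Every other landmark is at distance at least $2R+2L/\beta-0.9R$ from that user's report, and so has weight at most $\theta^2$. Conditioned on its landmark coming from $N$, the real tag has the ideal law. The total variation distance between the views is therefore at most $n\theta^2+n^2\theta^2\le\theta$.

*Conclusion.* In both cases, average Lemma 8 over the conditioned reports. If $P,P'$ are the probabilities of an event for the real view under the two datasets, in either order, then
$$P'\le e^{\epsilon''}(P+\theta+12\epsilon\theta)+\theta\le e^{\epsilon''}P+14n^2\theta\le e^{\epsilon''}P+\delta.\qquad\square$$

## C Proof of Theorem 2

Condition on the reports $y_1,\dots,y_n$. Write $d_{ij}=\|y_i-y_j\|_1$, $S(\lambda)=\sum_je^{-\lambda d_{ij}}$ and $G=\log(S(\beta/4)/S(4\beta))$. The next lemma bounds one user's outcome in the matching by expectations over independent tags.

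**Lemma 9.** *For every function $\psi\ge0$,*
$$S(4\beta)\,\mathbb E\,\psi(T_i,\pi(i))\le\sum_{l=1}^n\mathbb E\,\psi(T_l,l).$$

*Proof.* The product of the normalizers of $\kappa$ over all reports does not depend on the permutation, so Step 4 may use $\kappa$ in place of $K$. The joint density of $(T,\pi)$ at $(a,\sigma)$ is therefore
$$\frac{1}{Z(a)}\prod_j\kappa(a_j\mid y_j)\prod_j\kappa(a_j\mid y_{\sigma(j)}),\qquad Z(a)=\sum_{\sigma'}\prod_j\kappa(a_j\mid y_{\sigma'(j)}).\tag{7}$$
The function $Z$ is symmetric in $a_1,\dots,a_n$.

The involution $(a,\sigma)\mapsto(a\circ\sigma^{-1},\sigma^{-1})$ exchanges the two products in the density. Hence $T\circ\pi^{-1}$ has the same law as $T$, and
$$\sum_j\mathbb E\,\psi(T_j,\pi(j))=\sum_l\mathbb E\,\psi(T_{\pi^{-1}(l)},l)=\sum_l\mathbb E\,\psi(T_l,l).\tag{8}$$

Next, exchange the pairs $(a_i,\sigma(i))$ and $(a_j,\sigma(j))$. This preserves $Z$ and the second product. It multiplies the first product by
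$$\frac{K(a_j,y_i)K(a_i,y_j)}{K(a_i,y_i)K(a_j,y_j)}\ge e^{-4\beta d_{ij}}.$$
So $\mathbb E\,\psi(T_j,\pi(j))\ge e^{-4\beta d_{ij}}\,\mathbb E\,\psi(T_i,\pi(i))$. Sum over $j$ and use (8). □

*Proof of Theorem 2.* For a tag $a=(z,u)$, let $h(a)=\|y_i-z\|_1+u$. The triangle inequality gives $h(T_l)\ge d_{il}-R+\zeta_l$. Apply Lemma 9 to $\psi(a,l)=\exp(\beta d_{il}/4-\beta h(a)/2)$. Since $\mathbb Ee^{-\beta\zeta_l/2}=4/3$, we get
$$\mathbb E\,\psi(T_i,\pi(i))\le\tfrac43\,e^{\beta R/2+G}.$$
Jensen's inequality turns this into
$$\mathbb E\,d_{i\pi(i)}\le2\,\mathbb Eh(T_i)+2R+(4G+2)/\beta .$$

The normalizer in Step 2 is at least $S(4\beta)$, so $\mathbb Ee^{3\beta\|y_i-z_i\|_1/4}\le e^{\beta R+G}$. Using $\mathbb E\zeta_i=0$ and Jensen's inequality again,
$$\mathbb Eh(T_i)\le2\,\mathbb E\|y_i-z_i\|_1\le\tfrac83(R+G/\beta).$$
Together these give $\mathbb E\,d_{i\pi(i)}\le8R+(10G+2)/\beta$.

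Now average over the reports. With $\Xi=\max_j\|\xi_j\|_1$, each $d_{ij}$ differs from $\|H_i-H_j\|_1$ by at most $2\Xi$. Hence $G\le G_i+8.5\beta\Xi$, and Lemma 6(i) gives $\mathbb EG\le G_i+1.7\beta R$. Adding $\mathbb E\|\xi_i\|_1=db\le R$, the error is at most $26R+(10G_i+2)/\beta$. This is the first claim.

A $k$-crowded user has $S_i(4\beta)\ge ke^{-4\beta b\sqrt d}$, so $G_i\le\log(n/k)+4\beta b\sqrt d$. Since $40b\sqrt d\le4R$, the second claim follows. □

## D Proof of Theorem 3

If $\mathcal U_i$ is likely to receive a report from some region, then privacy forces linked users to receive such reports too. The supply of those reports is limited.

**Lemma 10.** *Consider an anonymous $(\alpha,k)$-protective reordering protocol with $\alpha>0$. Let each element of $J\subseteq[n]$ be either $i$ or a user $k$-linked to $\mathcal U_i$. For every measurable $\varphi:\mathbb R^d\to[0,1]$,*
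$$\mathbb E\varphi(\hat H_i)\sum_{j\in J}e^{-2\alpha(1+\|H_i-H_j\|_1/c)}\le\sum_{j=1}^n\mathbb E\varphi(Y_j)+\frac{n\delta}{\alpha}.$$

*Proof.* Fix $j\in J\setminus\{i\}$. Move $\mathcal U_i$ along the segment to $H_j$, and then move $\mathcal U_j$ along it to $H_i$. This takes $m=2\lceil\|H_i-H_j\|_1/c\rceil$ steps of size at most $c$, and the moving user is $k$-crowded throughout.

By anonymity, output $i$ on the final dataset has the law of output $j$ on $\mathcal H$. Chaining the privacy inequalities gives
$$\mathbb E\varphi(\hat H_i)\le e^{m\alpha}\,\mathbb E\varphi(\hat H_j)+\delta\sum_{t=0}^{m-1}e^{t\alpha}\le e^{m\alpha}\big(\mathbb E\varphi(\hat H_j)+\delta/\alpha\big).$$
This also holds for $j=i$, with $m=0$. Divide by $e^{m\alpha}$, sum over $J$, and use $\sum_{j\in[n]}\varphi(\hat H_j)=\sum_{j\in[n]}\varphi(Y_j)$. □

*Proof of Theorem 3.* Take $\alpha=\gamma/24$, so that $2\alpha/c=\beta/4$ and $n\delta/\alpha\le1$. Let $J=[n]$ and $\varphi(y)=e^{-4\beta\|y-H_i\|_1}$. By Lemma 6(i),
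$$\mathbb E\varphi(Y_j)\le e^{1.6\beta R}e^{-4\beta\|H_i-H_j\|_1}+\theta^2 .$$
Since $S_i(4\beta)\ge1$, Lemma 10 yields
$$e^{-1/12}S_i(\beta/4)\,\mathbb E\varphi(\hat H_i)\le3e^{1.6\beta R}S_i(4\beta).$$
Jensen's inequality gives $\mathbb E\varphi(\hat H_i)\ge e^{-4\beta e_i^*}$. Hence $G_i\le4\beta e_i^*+1.6\beta R+2$. Substituting this into Theorem 2 proves the first claim.

Now let $d\ge L$. Each report has density at most $(2b)^{-d}$, and an $\ell_1$ ball of radius $t$ has volume $(2t)^d/d!$. For $t=db/e^2$, the probability that some report lies within $t$ of $H_i$ is therefore at most $ne^{-d}\le1/2$. So every reordering protocol has error at least $db/(2e^2)$. Since $R\le20db$, we get $R=O(e_i^*)$. □

## E Proof of Theorem 4

*Proof.* The hypotheses give $L=\Theta(\log(1/\delta))$ and $c\le b\le D$. By choosing $C_0$ large, we make $k/L$, $D/b$ and $n/k$ exceed any required absolute constant. Write $\mathbf e_1,\mathbf e_2$ for the first two vertices of the simplex.

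**Upper bound.** With $\gamma=100c\log(n/k)/D$,
$$\tau=\frac{100b}{D}\log\frac nk\,\sqrt{d+L}\le\frac{50b}{D}(d+L+\log^2n)\le\frac1{12}.$$
Theorem 1(a) and (3) give the privacy parameter in (4). By Theorem 2, a $k$-crowded user has error at most $30R+0.36D\le D$.

For the lower bound in (4), fix an $(\alpha,k)$-protective reordering protocol with the required error guarantee. Both terms of (4) are at most $1$, so we may assume $\alpha\le1$.

**First term.** Place $m=k+1$ users at $(\mathbf e_1+\mathbf e_2)/2$ and the rest at $\mathbf e_2$. Obtain $\mathcal H'$ by moving one of the $m$ users by $\frac c2(\mathbf e_1-\mathbf e_2)$.

The output reveals how many reports have first coordinate above $1/2$. Users at $\mathbf e_2$ contribute to this count with total probability at most $ne^{-1/(2b)}\le\delta$. Let $B$ be the contribution of the other $m$ users. Under $\mathcal H$ we have $B\sim\mathrm{Bin}(m,1/2)$. Under $\mathcal H'$, one summand has mean $(1+\mu)/2$, where $\mu=1-e^{-\epsilon/2}\ge\epsilon/3$. The likelihood ratio of $B$ is therefore $1+\mu(2B-m)/m$.

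We use the standard lower bound on the binomial tail: for an absolute constant $c_1>0$ and all $0\le t\le m/8$,
$$P:=\Pr[\mathrm{Bin}(m,1/2)\ge m/2+t]\ge c_1e^{-t^2/(c_1m)}.$$
Take $t=\frac12\sqrt{c_1m\log(1/\delta)}$, so that $P\ge c_1\delta^{1/4}$. Privacy implies $(1+2\mu t/m)P\le e^\alpha(P+\delta)+\delta$, and hence
$$e^\alpha-1\ge2\mu t/m-4\delta^{3/4}/c_1 .$$
Since $\delta^{3/4}\le\epsilon n^{-3/2}$, the subtracted term is at most half of the first. Thus $\alpha=\Omega(\epsilon\sqrt{\log(1/\delta)/k})$. In particular $\alpha\ge\epsilon/n$, so $n\delta/\alpha\le1$.

**Second term.** Rename the users uniformly at random before running the protocol, and undo the renaming afterwards. This preserves both guarantees, so we may assume that the protocol is anonymous.

Take a segment of $\ell_1$ length $4D$ in the simplex, with $\mathcal U_i$ at one end. Place $k$ users at each of $\lceil4D/b\rceil+1$ equally spaced points on it, including both ends. Together with $\mathcal U_i$, this uses at most $5kD/b\le n/2$ users. Put the set $J$ of remaining users at the far end. Then $\mathcal U_i$ is $k$-crowded and is $k$-linked to every user in $J$.

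Let $\varphi$ be the indicator of the $\ell_1$ ball of radius $2D$ about $H_i$. Markov's inequality gives $\mathbb E\varphi(\hat H_i)\ge1/2$. Lemma 6(i) gives $\sum_j\mathbb E\varphi(Y_j)\le5kD/b+1$. By Lemma 10,
$$\frac n4\,e^{-2\alpha(1+4D/c)}\le\frac{6kD}{b}.$$
Since $c\le D$ and $D/b\le\sqrt{n/k}$,
$$\frac{10\alpha D}{c}\ge\frac12\log\frac nk-\log24\ge\frac14\log\frac nk .$$
This completes the proof of (4).

**Arbitrary mechanisms.** Now consider any $(\alpha,k)$-protective mechanism with the same error guarantee. Let
$$m=\min\big\{\lfloor d/2\rfloor,\ \lfloor\tfrac14\log_2(n/k)\rfloor\big\},\qquad h=4D/m .$$
Then $c\le h\le1/(2m)$. For $u\in[0,1]^m$, let $x(u)$ be the histogram whose bins $2a-1$ and $2a$ hold $\frac1{2m}+hu_a$ and $\frac1{2m}-hu_a$, for $a\in[m]$. Its other bins are empty.

Each of the $m2^{m-1}$ edges of this cube has $\ell_1$ length $2h$. Place $k$ users at each of $\lceil2h/b\rceil+1$ equally spaced points on every edge. The number of users needed is at most
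$$2^m(4D/b+m)k\le5k(n/k)^{3/4}\le n-1 .$$
Fix all remaining users except $\mathcal U_i$ arbitrarily. Then $\mathcal U_i$ is $k$-crowded wherever it lies on an edge.

Let $H_i=x(u)$ with $u\in\{0,1\}^m$. Guess that $u_a=1$ exactly when $\hat H_i[2a-1]-\hat H_i[2a]\ge h$. Each wrong guess contributes at least $h$ to the $\ell_1$ error, so the expected number of wrong guesses is at most $D/h=m/4$.

Averaging over $u$ and $a$, there is an edge whose bit is guessed wrongly with average probability at most $1/4$ over its two endpoints. The output laws at these endpoints have total variation distance at least $1/2$.

The edge can be traversed in $\lceil2h/c\rceil\le3h/c$ steps of size at most $c$. Each step changes the output law by at most $\alpha+\delta$ in total variation. Hence
$$\alpha+\delta\ge\frac{c}{6h}=\frac{cm}{24D},$$
which is (5). □
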